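\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Proj}{Proj}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{defi}[theorem]{Definition}

\begin{document}
\title{The Central Limit Theorem for Non-Convex Bodies:\\ Subspaces of $L_p$ and the Threshold for $p$-Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fix $0<p<1$. We prove that the unit ball of every $n$-dimensional subspace of $L_p$, in isotropic position, satisfies the variance conjecture with a constant depending only on $p$, and that its marginal in a random direction is at expected Kolmogorov distance at most $C_p/n$ from the Gaussian. No unconditionality is assumed.
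We then find the threshold for general origin-symmetric $p_n$-convex bodies in $\bR^n$: all of them have an asymptotically Gaussian marginal if and only if $(1-p_n)\sqrt n\log n\to0$. When this quantity tends to infinity, the one-dimensional marginals of a $p_n$-convex body can approximate those of any symmetric isotropic distribution, in L\'evy distance and in all directions at once.
\end{abstract}

\section{Introduction}

Let $X$ be an isotropic random vector in $\bR^n$, that is, one with mean zero and identity covariance. Let $G$ be a standard Gaussian variable, and write
$$d(\xi,\eta)=\sup_{t\in\bR}|\bP(\xi\le t)-\bP(\eta\le t)|$$
for the Kolmogorov distance. By Klartag's central limit theorem \cite{K}, if $X$ is uniform in a convex body of high dimension, then $d(\theta\cdot X,G)$ is small for most $\theta\in S^{n-1}$. The convex case is now understood with optimal rates. Klartag and Lehec \cite{KL} proved the variance conjecture $\Var|X|^2\le Cn$, Letwin \cite{Let} extended it to all quadratic forms, and Klartag \cite{K26} showed that $d(\theta\cdot X,G)$ is typically at most $C/n$. A proof of the Kannan--Lov\'asz--Simonovits conjecture is presented in \cite{BKL}.

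Much less is known for bodies that are not convex. Grupel \cite{Gr} proved a Berry--Esseen theorem for a class of unconditional densities which contains the uniform measure on the unit ball $B_p^n$ of $\ell_p^n$, $0<p<1$. He also constructed a $\frac12$-convex body of dimension $n+n^{5/2}\log^2n$, with an $n$-dimensional subspace of directions whose marginals are far from Gaussian. Two questions remain. The first, which he raised, is to find a class of bodies that contains $B_p^n$ and obeys the central limit theorem, without requiring unconditionality. The second is whether a $p$-convex body must have {\it some} almost Gaussian marginal, since his theorem concerns only a subspace of relatively small dimension. We answer both.

For a body $K$, let $X_K$ be uniformly distributed in $K$, and call $K$ isotropic if $X_K$ is. We call $K$ an {\it $L_p$-ball} if
$$K=\Big\{x\in\bR^n;\ \int_{S^{n-1}}|x\cdot u|^p\,d\mu(u)\le1\Big\}$$
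for a finite measure $\mu$ that is not concentrated on a hyperplane. These are the unit balls of the $n$-dimensional subspaces of $L_p$. They include all central sections of $B_p^N$, for every $N\ge n$, and in general their only symmetry is $x\mapsto-x$.

\begin{theorem}\label{thm:Lp}
Let $0<p\le1$, $n\ge2$, and let $X$ be uniform in an isotropic $L_p$-ball in $\bR^n$. Then, with $C_p$ depending only on $p$:
\begin{enumerate}
\item[(i)] For every symmetric matrix $A$ we have $\Var(AX\cdot X)\le C_p\|A\|_{HS}^2$. In particular, $\Var|X|^2\le C_pn$.
\item[(ii)] $\displaystyle\int_{S^{n-1}}d(\theta\cdot X,G)\,d\sigma_{n-1}(\theta)\le \frac{C_p}{n}$.
\item[(iii)] For every $1$-Lipschitz function $f$ we have $\Var f(X)\le C_p(\log n)^{2/p-1}$.
\end{enumerate}
\end{theorem}

The Euclidean ball is an $L_p$-ball, and it shows that the dependence on $n$ in (i) and (ii) is optimal. We do not claim that the exponent in (iii) is optimal. For $p=1$ the theorem follows from the results on convex bodies quoted above, which we do not use. For $p<1$ it appears to be new. Earlier, E.~Milman \cite{M} found Gaussian marginals for subspaces of $L_p$ with $1<p<\infty$, and Barthe and Klartag \cite{BK} bounded the Poincar\'e constants of proportional sections of $B_p^N$ with $1\le p\le2$.

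As in \cite{BK} and in Eskenazis, Nayar and Tkocz \cite{ENT}, we pass to a mixture of Gaussian measures. The main observation is that, although the mixture is not log-concave, the {\it mixing measure} is log-concave in logarithmic coordinates. It also satisfies the FKG inequality.

We turn to the second question. A {\it $p$-convex body}, $0<p\le1$, is a compact set $K=-K$ with the origin in its interior, such that $a^{1/p}x+(1-a)^{1/p}y\in K$ whenever $x,y\in K$ and $0\le a\le1$. Every $L_p$-ball is $p$-convex. Set
$$\Delta(K)=\inf_{0\ne\theta\in\bR^n}d(\theta\cdot X_K,G),\qquad
\Delta(n,p)=\sup\{\Delta(K);\ K\subset\bR^n\text{ is a $p$-convex body}\}.$$
The length of $\theta$ is free. Thus $\Delta(K)$ is a linear invariant, and it compares the best marginal of $K$ with the best centered Gaussian. We always have $\Delta(K)\le\frac14$, because any marginal can be scaled to have the same three quartiles as $G$.

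\begin{theorem}\label{thm:threshold}
Let $0<p_n\le1$ and $\lambda_n=(1-p_n)\sqrt n\log n$. Then, as $n\to\infty$:
\begin{enumerate}
\item[(i)] $\Delta(n,p_n)\to0$ if and only if $\lambda_n\to0$. In that case, all isotropic $p_n$-convex bodies $K_n\subset\bR^n$ satisfy
$$\int_{S^{n-1}}d(\theta\cdot X_{K_n},G)\,d\sigma_{n-1}(\theta)\longrightarrow0.$$
\item[(ii)] $\Delta(n,p_n)\to\frac14$ if and only if $\lambda_n\to\infty$.
\end{enumerate}
\end{theorem}

In particular, for every fixed $p<1$, and even for $p=1-1/\sqrt n$, there are $p$-convex bodies with no almost Gaussian marginal at all. The reason is that, above the threshold, $p$-convexity carries essentially no information on marginals. Denote by $d_L$ the L\'evy distance, which metrizes convergence in distribution.

\begin{theorem}\label{thm:universal}
For every $\eps>0$ there is $\Lambda>0$ with the following property. Let $0<p<1$ and $(1-p)\sqrt n\log n\ge\Lambda$, and let $W$ be an isotropic random vector in $\bR^n$ with the same law as $-W$. Then there is a $p$-convex body $K\subset\bR^n$, not necessarily isotropic, such that
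$$d_L(\theta\cdot X_K,\theta\cdot W)\le\eps\qquad\text{for all }\theta\in S^{n-1}.$$
\end{theorem}

\begin{remark}
Fradelizi, Gu\'edon and Pajor \cite{FGP} relaxed log-concavity in another direction. They proved thin-shell concentration for $(-1/r)$-concave measures as $r\to\infty$, and showed that it fails for fixed $r$. Their densities have convex level sets, so they do not include uniform measures on non-convex bodies.
\end{remark}

We write $c,C$ for positive universal constants and $c_p,C_p$ for positive constants depending only on $p$. Their values may vary between occurrences. The uniform probability measure on $S^{n-1}$ is $\sigma_{n-1}$, and $G_n$ is a standard Gaussian vector in $\bR^n$. For symmetric matrices, $\|A\|$ is the operator norm, and $A\preceq B$ means that $B-A$ is positive semi-definite.

\section{A Class of Bodies without Unconditionality}

In this section we prove Theorem \ref{thm:Lp}. We may assume that $\mu$ has finite support. Indeed, if finitely supported measures converge weakly to $\mu$, then the radial functions of the corresponding bodies converge uniformly. The same holds after these bodies are made isotropic by linear maps tending to the identity, so all three estimates pass to the limit. Hence let
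$$K=\{x;\ \|x\|\le\beta\},\qquad \|x\|^p=\sum_{i=1}^N|x\cdot u_i|^p,$$
where $u_1,\dots,u_N$ span $\bR^n$. No constant below depends on $N$ or on the $u_i$.

Let $Y$ have density proportional to $e^{-\|y\|^p}=\int_0^\infty e^{-s}1_{\{\|y\|^p\le s\}}ds$. By this formula we may take
\begin{equation}\label{eq:radial}
Y=RX,\qquad R=T^{1/p}/\beta,
\end{equation}
where $T$ is independent of $X$ and has the Gamma distribution with parameter $n/p+1$. Rescaling $\beta$ and the $u_i$ together, we arrange that $\bE R^2=1$. Then $Y$ is isotropic.

Let $g$ be the positive stable density defined by $\int_0^\infty e^{-sz}g(z)dz=e^{-s^{p/2}}$. It is smooth and positive on $(0,\infty)$, and its moments of all real orders less than $p/2$ are finite. Since $p/2\le\frac12$, a theorem of Simon \cite{S} states that
\begin{equation}\label{eq:simon}
\psi(s)=-\log\big(e^sg(e^s)\big)\quad\text{is convex on }\bR.
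\end{equation}
For $z\in(0,\infty)^N$ put $M(z)=2\sum_iz_i\,u_i\otimes u_i$. We couple $Y$ with a random vector $Z\in(0,\infty)^N$ through the joint density proportional to $e^{-M(z)y\cdot y/2}\prod_ig(z_i)$. The law $\nu$ of $Z$ has density proportional to
\begin{equation}\label{eq:nu}
\det M(z)^{-1/2}\prod_{i=1}^Ng(z_i).
\end{equation}
Given $Z$, the vector $Y$ is centered Gaussian with covariance $S=M(Z)^{-1}$. Note that $\bE S=I$.

\begin{lemma}\label{lem:poincare}
Let $\tilde\nu$ be the law of $(\log Z_1,\dots,\log Z_N)$. For every smooth $F\in L^2(\tilde\nu)$,
$$\Var_{\tilde\nu}F\le C_p\int|\nabla F|^2d\tilde\nu.$$
\end{lemma}

\begin{proof}
The density of $\tilde\nu$ is proportional to $e^{-U}$, where
$$U(t)=\sum_i\psi(t_i)+h(t),\qquad h(t)=\tfrac12\log\det M(e^{t_1},\dots,e^{t_N}).$$
As in Barthe \cite{Ba}, we use the Cauchy--Binet formula to write the determinant as $\sum_{\#J=n}c_J\exp(\sum_{i\in J}t_i)$ with $c_J\ge0$. Hence $h$ is convex and $0\le\partial_ih\le\frac12$.

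Let $\rho$ be the conditional law of one coordinate, given any values of the others. It is log-concave by (\ref{eq:simon}). By the bounds on $\partial_ih$, its density lies between
$$c_p\,e^{-\psi(s)-|s|/2}\qquad\text{and}\qquad C_p\,e^{-\psi(s)}(1+e^{-s/2}).$$
The upper bound shows that $\rho$ has variance at most $C_p$. The Poincar\'e constant of a log-concave measure on the line is at most $12$ times its variance \cite{Bo}. So $\Var_\rho\phi\le C_p\int(\phi')^2d\rho$ for every compactly supported $C^1$ function $\phi$.

Since $\psi$ is not affine, there is a bounded interval $J_0$, depending only on $p$, on which $\psi''\ge c_p$. The lower bound on the density gives $\rho(J_0)\ge c_p$. From the inequality
$\rho(J_0)(\int\phi\,d\rho)^2\le2\int_{J_0}\phi^2d\rho+2\Var_\rho\phi$
we now obtain
\begin{equation}\label{eq:onedim}
\int\phi^2d\rho\le C_p\int\big((\phi')^2+\psi''\phi^2\big)d\rho.
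\end{equation}

We finish by the method of Helffer and Ledoux, see \cite{Le}. Let $\mathcal Lw=\sum_i\partial_{ii}w-\nabla U\cdot\nabla w$, for a compactly supported $C^2$ function $w$. Bochner's formula, the convexity of $h$, and (\ref{eq:onedim}) applied to $\partial_iw$ in the variable $t_i$ give
\begin{align*}
\int(\mathcal Lw)^2d\tilde\nu&=\int\big(\|\nabla^2w\|_{HS}^2+(\nabla^2U)\nabla w\cdot\nabla w\big)d\tilde\nu\\
&\ge\sum_i\int\big((\partial_{ii}w)^2+\psi''(t_i)(\partial_iw)^2\big)d\tilde\nu\ge c_p\int|\nabla w|^2d\tilde\nu.
\end{align*}
Therefore $|\int F\mathcal Lw\,d\tilde\nu|=|\int\nabla F\cdot\nabla w\,d\tilde\nu|\le C_p\|\nabla F\|_2\|\mathcal Lw\|_2$. The functions $\mathcal Lw$ are dense among the mean-zero functions in $L^2(\tilde\nu)$, by \cite[Lemma 3]{CFM}. The lemma follows.
\end{proof}

The next lemma shows that conditioning on $Z$ leaves a fixed proportion of every variance.

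\begin{lemma}\label{lem:conditional}
For every continuous $f:\bR^n\to\bR$ of polynomial growth,
$$\Var f(Y)\le C_p\,\bE\Var\big(f(Y)\,|\,Z\big).$$
\end{lemma}

\begin{proof}
Let $F(t)=\bE(f(Y)\,|\,Z=z)$, where $z_i=e^{t_i}$. This is a smooth function of $t$. Fix $z$, write $S=M(z)^{-1}$, and let $P$ be the $n\times N$ matrix with columns $w_i=\sqrt{2z_i}\,S^{1/2}u_i$. Then $PP^T=I$. Differentiating the Gaussian density, we get
$$\partial_iF=-\tfrac12\Cov\big(f(S^{1/2}G_n),(w_i\cdot G_n)^2\big).$$
For $a\in S^{N-1}$ put $B=P\,\mathrm{diag}(a)P^T$. Then $\|B\|_{HS}\le1$, so $\Var(BG_n\cdot G_n)\le2$. By the Cauchy--Schwarz inequality,
$$(a\cdot\nabla F)^2=\tfrac14\Cov\big(f(S^{1/2}G_n),BG_n\cdot G_n\big)^2\le\tfrac12\Var\big(f(Y)\,|\,Z=z\big).$$
The same bound therefore holds for $|\nabla F|^2$. Now apply Lemma \ref{lem:poincare} to the last term of the identity $\Var f(Y)=\bE\Var(f(Y)|Z)+\Var_{\tilde\nu}F$.
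\end{proof}

It remains to estimate the random matrix $S$, of which we know only the mean. We compare it with the harmonic mean of independent copies of itself.

\begin{lemma}\label{lem:fkg}
Let $S_1,\dots,S_k$ be independent copies of $S$. Let $\Psi\ge0$ be a measurable function on positive definite matrices, non-decreasing with respect to $\preceq$. Then
$$\bE\Psi(S)\le\bE\Psi\Big(k^{2/p}\big(S_1^{-1}+\dots+S_k^{-1}\big)^{-1}\Big).$$
\end{lemma}

\begin{proof}
For $z^1,\dots,z^k\in(0,\infty)^N$ write $M_j=M(z^j)$. Let $\nu_k$ be the probability measure with density proportional to $\det(\sum_jM_j)^{-1/2}\prod_{i,j}g(z^j_i)$. Since $g$ is stable of index $p/2$, the vector $k^{-2/p}\sum_jz^j$ has law $\nu$ under $\nu_k$. Hence
$$\bE\Psi(S)=\int\Psi\Big(k^{2/p}\Big(\sum_jM_j\Big)^{-1}\Big)H\,d\nu^{\otimes k},\qquad
H=\frac{d\nu_k}{d\nu^{\otimes k}}=\text{const}\cdot\bigg(\frac{\prod_j\det M_j}{\det\sum_jM_j}\bigg)^{1/2}.$$
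The first factor in the integral is non-increasing in every coordinate. The second is non-decreasing, because
$$\frac{\partial\log H}{\partial z_i^j}=\Big(M_j^{-1}-\Big(\sum_lM_l\Big)^{-1}\Big)u_i\cdot u_i\ge0.$$
For $i\ne l$, the mixed derivative in $z_i,z_l$ of the logarithm of (\ref{eq:nu}) is $2(M(z)^{-1}u_i\cdot u_l)^2\ge0$. Thus $\nu^{\otimes k}$ has a log-supermodular density. By the FKG inequality for densities \cite{KR}, non-decreasing functions are non-negatively correlated under such a measure. The integral is therefore at most the product of the integrals of its two factors (for unbounded factors, truncate and use monotone convergence). Since $\int H\,d\nu^{\otimes k}=1$, this is the claim.
\end{proof}

\begin{lemma}\label{lem:S}
For every symmetric matrix $A$,
$$\bE\Tr(ASAS)\le2^{4/p}\|A\|_{HS}^2.$$
Moreover, $\bE\|S\|\le C_p(\log n)^{2/p-1}$.
\end{lemma}

\begin{proof}
Suppose first that $A\succeq0$. On pairs of positive definite matrices, $\Tr(ABAB')$ is non-decreasing in $B$ and in $B'$. The matrix $(S_1^{-1}+S_2^{-1})^{-1}$ is dominated both by $S_1$ and by $S_2$. So Lemma \ref{lem:fkg} with $k=2$ gives
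$$\bE\Tr(ASAS)\le2^{4/p}\,\bE\Tr(AS_1AS_2)=2^{4/p}\Tr A^2.$$
For general $A$, write $A=A_+-A_-$ with its positive and negative parts, and note that $\Tr(A_+SA_-S)\ge0$.

Next, let $T_j=(I+S_j)^{-1}$. Then $0\preceq T_j\preceq I$ and $T_j\preceq S_j^{-1}$. Since $(1+s)^{-1}\ge(3-s)/4$ for $s\geq 0$, also $\bE T_j\succeq I/2$. By the matrix Chernoff inequality \cite{T}, $\sum_{j\le k}T_j\succeq(k/4)I$ with probability at least $1-ne^{-k/16}$. Lemma \ref{lem:fkg}, applied to an indicator function, yields
$$\bP\big(\|S\|>4k^{2/p-1}\big)\le ne^{-k/16},\qquad k=1,2,\dots$$
Integrating this tail bound proves the second assertion.
\end{proof}

Finally, we return from $Y$ to $X$. The factor $R$ fluctuates on the scale $n^{-1/2}$, but it changes the law of a marginal by only $C_p/n$.

\begin{lemma}\label{lem:radial}
We have $\bE|X-Y|^2\le2/p$, and $d(\theta\cdot X,\theta\cdot Y)\le C_p/n$ for every $\theta\in S^{n-1}$.
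\end{lemma}

\begin{proof}
Put $m=n/p+1$. By (\ref{eq:radial}), $\bE R^s=\beta^{-s}\Gamma(m+s/p)/\Gamma(m)$. The function $\kappa(s)=\log\bE R^s$ vanishes at $0$ and at $2$, and for $s\ge0$,
$$0\le\kappa''(s)\le p^{-2}\sum_{j\ge0}(m+j)^{-2}\le\frac1{pn}.$$
Hence $|\bE\log R|\le1/(pn)$ and $\Var\log R\le1/(pn)$. In particular,
$$\bE|X-Y|^2=2n(1-\bE R)\le-2n\,\bE\log R\le2/p.$$
Let $\varphi(s)=\bE R^{is}$. The same estimates and the product formula for the Gamma function give
$$|1-\varphi(s)|\le C_p\frac{|s|+s^2}{n},\qquad
|\varphi(s)|^2=\prod_{j\ge0}\Big(1+\frac{s^2}{p^2(m+j)^2}\Big)^{-1}\ge e^{-s^2/(pn)}.$$
Let $\varphi_X,\varphi_Y$ be the characteristic functions of $\log|\theta\cdot X|$ and $\log|\theta\cdot Y|$, so that $\varphi_Y=\varphi\varphi_X$. The law of $\log|\theta\cdot Y|$ is a mixture of translates of the law of $\log|G|$. Therefore its density is at most $C$, and
$$|\varphi_Y(s)|\le\big|\bE|G|^{is}\big|=\cosh(\pi s/2)^{-1/2}\le\sqrt2\,e^{-\pi|s|/4}.$$
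For $|s|\le pn$ we have $|\varphi(s)|\ge e^{-|s|/2}$, and so
$$|\varphi_X(s)-\varphi_Y(s)|=|\varphi_Y(s)|\frac{|1-\varphi(s)|}{|\varphi(s)|}\le C_p\frac{|s|+s^2}{n}e^{-|s|/4}.$$
By Esseen's smoothing inequality \cite[Section XVI.3]{F},
$$d(\log|\theta\cdot X|,\log|\theta\cdot Y|)\le C\int_{-pn}^{pn}\frac{|\varphi_X(s)-\varphi_Y(s)|}{|s|}ds+\frac C{pn}\le\frac{C_p}n.$$
Both marginals are symmetric, so the same bound holds for $d(\theta\cdot X,\theta\cdot Y)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Lp}]
(i) We have $\Var(AY\cdot Y\,|\,Z)=2\Tr(ASAS)$. Lemmas \ref{lem:conditional} and \ref{lem:S} give
\begin{equation}\label{eq:varY}
\Var(AY\cdot Y)\le C_p\|A\|_{HS}^2.
\end{equation}
By (\ref{eq:radial}), $AX\cdot X=\bE(AY\cdot Y\,|\,X)$, and a conditional expectation does not increase the variance.

(ii) Let $\Phi$ be the distribution function of $G$. The function $\omega\mapsto\Phi(x/\sqrt\omega)$ is bounded, and its first two derivatives are bounded on $[\frac12,\infty)$, uniformly in $x$. So it differs from its tangent at $\omega=1$ by at most $C(\omega-1)^2$, for all $\omega>0$. Substitute $\omega=S\theta\cdot\theta$, which has mean one, and take expectations. With $B=S-I$ we obtain
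$$d(\theta\cdot Y,G)\le C\,\bE(B\theta\cdot\theta)^2.$$
Furthermore,
$$\int_{S^{n-1}}\bE(B\theta\cdot\theta)^2d\sigma_{n-1}(\theta)=\frac{\bE(\Tr B)^2+2\bE\Tr B^2}{n(n+2)}
\le\frac{\Var\Tr S+2\bE\Tr S^2}{n^2}=\frac{\Var|Y|^2}{n^2}.$$
By (\ref{eq:varY}) this is at most $C_p/n$, and Lemma \ref{lem:radial} transfers the estimate to $X$.

(iii) The Gaussian Poincar\'e inequality gives $\Var(f(Y)|Z)\le\|S\|$. Also $\Var f(X)\le2\Var f(Y)+2\bE|X-Y|^2$. The claim follows from Lemmas \ref{lem:conditional}, \ref{lem:S} and \ref{lem:radial}.
\end{proof}

\section{The Threshold in the $p$-Convex Case}

We first compare a $p$-convex body with its convex hull, which gives the positive results. We then show that this comparison is sharp, by taking the $p$-convex hull of almost disjoint, slightly shrunken translates of one convex body. Recall that a $p$-convex body $K$ is star-shaped, is $p'$-convex for every $0<p'\le p$, and satisfies $\sum a_ix_i\in(\sum|a_i|^p)^{1/p}K$ for $x_i\in K$.

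We use three known results. An isotropic log-concave vector $Z$ in $\bR^m$ satisfies
\begin{align}
\bP\big(\big||Z|-\sqrt m\big|\ge t\sqrt m\big)&\le Ce^{-c\sqrt m\min(t^3,t)}&&(t>0),\label{eq:GM}\\
\bP\big(|Z|\le t\sqrt m\big)&\le t^{c\sqrt m}&&(0<t<c),\label{eq:Pa}
\end{align}
by Gu\'edon and Milman \cite{GM} and by Paouris \cite{P}, respectively. The third is the theorem on typical marginals of Sudakov, Diaconis--Freedman and von Weizs\"acker, in the form given in \cite{DZ}. Consider a sequence of random vectors $X$ in $\bR^m$, $m\to\infty$, with independent copies $X'$. Suppose that $X\cdot X'/m\to0$ in probability, and that $|X|/\sqrt m$ converges in distribution to a positive random variable $R$. Then, with $G$ independent of $R$,
\begin{equation}\label{eq:typical}
\int_{S^{m-1}}d(\theta\cdot X,RG)\,d\sigma_{m-1}(\theta)\longrightarrow0.
\end{equation}
The first hypothesis holds if $X$ is centered and $\|\Cov X\|$ stays bounded.

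\begin{prop}\label{prop:below}
Let $K_n\subset\bR^n$ be $p_n$-convex bodies, where $n$ runs through an infinite set of integers, and let $\lambda_n=(1-p_n)\sqrt n\log n$.
\begin{enumerate}
\item[(a)] If $\lambda_n\to0$ and the $K_n$ are isotropic, then $\int d(\theta\cdot X_{K_n},G)\,d\sigma_{n-1}(\theta)\to0$.
\item[(b)] If $\lambda_n$ is bounded, then $\liminf\Delta(K_n)<\frac14$.
\end{enumerate}
\end{prop}

\begin{proof}
In both cases $p_n\ge\frac12$ for large $n$. Let $K$ be a linear image of $K_n$ whose convex hull is isotropic, and put $X=X_K$ and $\Sigma=\Cov X$. Carath\'eodory's theorem gives the classical inclusion $\conv K\subset(n+1)^{1/p_n-1}K$. Hence, for every Borel set $\Omega$,
\begin{equation}\label{eq:hull}
\bP(X\in\Omega)\le e^{4\lambda_n\sqrt n}\,\bP(X_{\conv K}\in\Omega).
\end{equation}
Every orthogonal projection of $X_{\conv K}$ is isotropic and log-concave in its range.

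(a) Fix $0<\eps<\frac13$. By (\ref{eq:GM}) and (\ref{eq:hull}),
$$\bE\,\bigg|\frac{|\Proj_EX|^2}{\dim E}-1\bigg|\longrightarrow0$$
uniformly over subspaces $E$ with $\dim E\ge\eps n$. It follows that, for large $n$, fewer than $\eps n$ eigenvalues of $\Sigma$ exceed $1+\eps$. Let $E$ be spanned by the eigenvectors belonging to the other eigenvalues. With probability tending to one,
$$|\Sigma^{-1/2}X|^2\ge\frac{|\Proj_EX|^2}{1+\eps}\ge(1-3\eps)n.$$
Since $\bE|\Sigma^{-1/2}X|^2=n$ and $\eps$ is arbitrary, $|\Sigma^{-1/2}X|^2/n\to1$ in probability. The isotropic vector $X_{K_n}$ is distributed as an orthogonal image of $\Sigma^{-1/2}X$. So (\ref{eq:typical}) applies with $R=1$.

(b) By (\ref{eq:GM}), (\ref{eq:Pa}) and (\ref{eq:hull}), there are $0<a<b$, depending only on $\sup\lambda_n$, such that $\bE|X|^2\le b^2n$ for large $n$, and
$$\bP\big(a\le|\Proj_EX|/\sqrt{\dim E}\le b\big)\longrightarrow1$$
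uniformly over subspaces with $\dim E\ge n/2$. Let $E$ be spanned by the eigenvectors of $\Sigma$ with eigenvalue at most $2b^2$. Then $\dim E\ge n/2$. We pass to a subsequence and apply (\ref{eq:typical}) to $\Proj_EX$. This gives marginals of $X$ that converge in Kolmogorov distance to $RG$, for some random variable $a\le R\le b$. Choose $\alpha>0$ so that $\alpha RG$ and $G$ have the same quartiles. Both distribution functions are continuous and strictly increasing, so $d(\alpha RG,G)<\frac14$.
\end{proof}

For the converse we need a convex body that contains prescribed points and has a very small covariance.

\begin{prop}\label{prop:body}
If $v_1,\dots,v_N$ span $\bR^n$, then there is a convex body $D=-D$ that contains them and satisfies
$$\Cov X_D\preceq\frac{15}{n^2}\sum_{i=1}^Nv_i\otimes v_i.$$
\end{prop}

\begin{proof}
Let $f$ be the density of $\sum\xi_iv_i$, where the $\xi_i$ are independent with density $e^{-|s|}/2$. It is even, positive and log-concave. A shift by $s$ changes the density of $\xi_i$ by a factor of at most $e^{|s|}$, so $f(sv_i)\ge e^{-|s|}f(0)$. By a theorem of Ball \cite{B}, for $q\ge1$ the function
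$$\rho_q(x)=\Big(\frac q{f(0)}\int_0^\infty r^{q-1}f(rx)\,dr\Big)^{1/q}$$
is the radial function of a symmetric convex body $K_q$. Since $f(rx)/f(0)$ decreases from $1$ to $0$ in $r$, the number $\rho_q(x)$ is the $L_q$-norm of a random variable. Hence $K_n\subset K_{n+2}$. Integration in polar coordinates gives
$$\Vol(K_n)=\frac1{f(0)},\qquad\int_{K_{n+2}}x\otimes x\,dx=\frac1{f(0)}\int_{\bR^n}x\otimes x\,f(x)dx=\frac2{f(0)}\sum_iv_i\otimes v_i.$$
Thus $\Cov X_{K_{n+2}}\preceq2\sum v_i\otimes v_i$. Also $\rho_{n+2}(v_i)\ge\rho_n(v_i)\ge(n!)^{1/n}\ge n/e$. We take $D=(e/n)K_{n+2}$ and note that $2e^2<15$.
\end{proof}

The next proposition is where the scale $1/(\sqrt n\log n)$ enters the construction. At this scale, passing to the $p$-convex hull of a union of translates adds almost no volume.

\begin{prop}\label{prop:glue}
Let $\lambda>0$, $n\ge n_0(\lambda)$ and $\tau=\lambda/(25\sqrt n)$. Let $D\subset\bR^n$ be a symmetric convex body and $V=-V$ a finite subset of $\tau D$. Let $w_v=w_{-v}\ge n^{-2}$, $v\in V$, be weights with sum one, and put $D_v=v+w_v^{1/n}D$. Then there is a body $K\supset\bigcup_vD_v$, which is $p$-convex whenever $(1-p)\sqrt n\log n\ge\lambda$, such that
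$$\Vol\Big(K\setminus\bigcup_vD_v\Big)\le e^{-n^{1/4}}\Vol(D).$$
\end{prop}

\begin{proof}
Put $\delta=\lambda/(\sqrt n\log n)$ and $k=n^{1/5}$, so that $k^{-\delta}=e^{-5\tau}$. For large $n$ we have $w_v^{1/n}\ge n^{-2/n}\ge1-\tau$, and therefore
\begin{equation}\label{eq:sandwich}
(1-2\tau)D\subset D_v\subset(1+\tau)D.
\end{equation}
Define
$$K=\bigcup_tK(t),\qquad K(t)=\sum_{v\in V}t_v^{1+\delta}D_v,$$
where $t$ runs over all probability vectors on $V$. This set is compact and symmetric, and it contains every $D_v$. Each $D_v$ is convex and contains the origin, and $s\mapsto s^{1+\delta}$ is superadditive. Hence
$$a^{1+\delta}K(t)+(1-a)^{1+\delta}K(t')\subset K\big(at+(1-a)t'\big),\qquad0\le a\le1.$$
So $K$ is $\frac1{1+\delta}$-convex, and consequently it is $p$-convex for every $p\le1-\delta$.

Call $v$ {\it light} if $t_v\le1/k$, and {\it heavy} otherwise. For light $v$, (\ref{eq:sandwich}) gives
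\begin{equation}\label{eq:light}
t_v^{1+\delta}D_v\subset t_ve^{-5\tau}(1+\tau)D\subset t_v(1-2\tau)D.
\end{equation}
There are two cases.
\begin{enumerate}
\item Suppose that $t_u>1-1/k$ for some $u$. Then every other point is light. By (\ref{eq:sandwich}) and (\ref{eq:light}),
$$K(t)\subset t_uD_u+(1-t_u)D_u=D_u.$$

\item Suppose that $t_v\le1-1/k$ for all $v$. Then $t_v^\delta\le1-\delta/k$. We use this for the heavy points. For the light points we use (\ref{eq:light}) and $2\tau\ge\delta/k$. We obtain
$$K(t)\subset\sum_{v\text{ heavy}}t_v^{1+\delta}v+\Big(1-\frac\delta k\Big)D.$$
There are fewer than $k$ heavy points. Round their coefficients $t_v^{1+\delta}$ down to multiples of $1/n$. This moves the center by a vector in $(k\tau/n)D\subset(\delta/2k)D$. Since $\#V\le n^2$, there are at most $((n+1)n^2)^k\le n^{4k}$ rounded centers. Hence all the sets $K(t)$ of this case are covered by $n^{4k}$ translates of $(1-\delta/2k)D$.
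\end{enumerate}
It follows that
$$\frac{\Vol(K\setminus\bigcup_vD_v)}{\Vol(D)}\le\exp\Big(4k\log n-\frac{n\delta}{2k}\Big)=\exp\Big(4n^{1/5}\log n-\frac{\lambda n^{3/10}}{2\log n}\Big),$$
which is at most $e^{-n^{1/4}}$ for large $n$.
\end{proof}

\begin{defi}
A finite set $V=-V$ that spans $\bR^n$ is {\it $(b,\eta)$-admissible} if $\sum_{v\in V}v\otimes v\preceq b^2nI$, and $|u-v|\ge\eta\sqrt n$ for all distinct $u,v\in V$.
\end{defi}

\begin{prop}\label{prop:realize}
Let $\lambda,b,\eta>0$, $n\ge n_0(\lambda,b,\eta)$ and $(1-p)\sqrt n\log n\ge\lambda$. Let $Q$ be a symmetric random vector whose support is $(b,\eta)$-admissible, and whose atoms have mass at least $n^{-2}$. Then there are a $p$-convex body $K$, numbers $r_v\in[n^{-2/n},1]$, and a symmetric random vector $Y$ independent of $Q$, such that
$$\Cov Y\preceq(100b/\lambda)^2I,$$
and the total variation distance between $X_K$ and $Q+r_QY$ is at most $1/n$.
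\end{prop}

\begin{proof}
Let $V$ be the support of $Q$, $w_v=\bP(Q=v)$, $r_v=w_v^{1/n}$ and $\tau=\lambda/(25\sqrt n)$. Apply Proposition \ref{prop:body} to $V/\tau$. We get a body $D$ with $V\subset\tau D$, for which $Y=X_D$ has covariance at most $15b^2/(n\tau^2)\,I\preceq(100b/\lambda)^2I$. Let $K$ and $D_v$ be as in Proposition \ref{prop:glue}. Since $\Vol(D_v)=w_v\Vol(D)$, the density of $Q+r_QY$ is $\Vol(D)^{-1}\sum_v1_{D_v}$.

For $u\ne v$ let $\theta=(u-v)/|u-v|$. For every $x$, one of the numbers $|(x-u)\cdot\theta|$ and $|(x-v)\cdot\theta|$ is at least $\eta\sqrt n/2$. The exponential tail bound for log-concave variables (Borell's lemma) gives
$$\frac{\Vol(D_u\cap D_v)}{\Vol(D)}\le2\,\bP\big(|Y\cdot\theta|\ge\eta\sqrt n/2\big)\le Ce^{-c\eta\lambda\sqrt n/b}.$$
There are at most $n^4$ pairs, so
$$\frac1{\Vol(D)}\int\Big|1_K-\sum_v1_{D_v}\Big|\le e^{-n^{1/4}}+Cn^4e^{-c\eta\lambda\sqrt n/b}.$$
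This also bounds $|\Vol(K)/\Vol(D)-1|$, and the claim follows for large $n$.
\end{proof}

Next we show that admissible sets can imitate every symmetric isotropic law. We use the elementary inequalities $d_L\le d$ and $d_L(\xi,\xi+\zeta)\le(\bE\zeta^2)^{1/3}$.

\begin{prop}\label{prop:sample}
For every $0<\eps<\frac12$ there are $b,\eta,n_0>0$ with the following property. Let $n\ge n_0$, and let $W$ be symmetric and isotropic in $\bR^n$. Then there is a set $V\subset\bR^n\setminus\{0\}$ with $\#V\le n^2/2$, such that $V$ and $V\cup\{0\}$ are $(b,\eta)$-admissible, and a uniform random point $Q$ of $V$ satisfies
$$d_L(\theta\cdot Q,\theta\cdot W)\le C\eps\qquad\text{for all }\theta\in S^{n-1}.$$
\end{prop}

\begin{proof}
Let $W'=W+\eps^2G_n$, with $G_n$ independent of $W$. Then $\Cov W'\preceq2I$ and $d_L(\theta\cdot W',\theta\cdot W)\le\eps$. Take $N=\lceil n/\eps^2\rceil$ independent copies $v_1,\dots,v_N$ of $W'$.

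Half-spaces have Vapnik--Chervonenkis dimension $n+1$. By the uniform law of large numbers for such classes \cite[Section 8.3]{V},
$$\bE\sup_{H\text{ half-space}}\Big|\frac{\#\{i;\ v_i\in H\}}N-\bP(W'\in H)\Big|\le C\sqrt{n/N}\le C\eps.$$
Symmetrization and the contraction principle \cite{LT} give, with independent random signs $s_i$,
$$\bE\sup_{\theta\in S^{n-1}}\sum_i|v_i\cdot\theta|\le\sqrt2N+C\,\bE\Big|\sum_is_iv_i\Big|\le\sqrt2N+C\sqrt{2nN}\le CN.$$
Each of the vectors $v_i$ and $v_i\pm v_j$, $i\ne j$, has an independent summand distributed as $\eps^2G_n$. By Anderson's inequality, its length is less than $\eps^2\sqrt n/2$ with probability at most $e^{-cn}$. Also, any $n$ of the $v_i$ span $\bR^n$ almost surely. For large $n$ we may therefore fix a sample in which the two suprema are at most $C\eps$ and $CN$, all these lengths are at least $\eps^2\sqrt n/2$, and any $n$ of the vectors span.

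The operator $a\mapsto\sum a_iv_i$ from $\ell_\infty^N$ to $\ell_2^n$ has norm $\sup_\theta\sum|v_i\cdot\theta|\le CN$. By the little Grothendieck theorem in its factorization form \cite[Section 5]{Pi}, there is a probability vector $(\pi_i)$ such that
$$\Big|\sum_ia_iv_i\Big|^2\le CN^2\sum_i\pi_ia_i^2\qquad\text{for all }a\in\bR^N.$$
Let $J=\{i;\ \pi_i\le1/(\eps N)\}$. Then $\#J\ge(1-\eps)N\ge n$. Restricting the last inequality to vectors $a$ supported on $J$, we get $\sum_{i\in J}v_i\otimes v_i\preceq C\eps^{-1}N\,I$. Hence $V=\{\pm v_i;\ i\in J\}$ and $V\cup\{0\}$ are admissible, with $b=C\eps^{-3/2}$ and $\eta=\eps^2/2$. Also $\#V\le2N\le n^2/2$ for large $n$.

Discarding the indices outside $J$ changes the empirical measure by at most $\eps$ in total variation. Symmetrizing it does not increase the discrepancy on half-spaces, because $W'$ is symmetric. Thus $d(\theta\cdot Q,\theta\cdot W')\le C\eps$ for all $\theta$.
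\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:universal}]
Let $0<\eps<\frac12$. Take $b,\eta$ from Proposition \ref{prop:sample}, and put $\lambda=100b/\eps^2$. Choose $\Lambda\ge\lambda$ so large that $\sqrt n\log n\ge\Lambda$ forces $n$ to exceed the numbers $n_0$ of Propositions \ref{prop:realize} and \ref{prop:sample}. Given $W$, let $Q$ be as in Proposition \ref{prop:sample}, and let $K$ and $Y$ be as in Proposition \ref{prop:realize}. For $\theta\in S^{n-1}$ we have $\bE(r_Q\,\theta\cdot Y)^2\le\eps^4$. Therefore
$$d_L(\theta\cdot X_K,\theta\cdot W)\le\frac1n+\eps^{4/3}+C\eps.$$
Increasing $\Lambda$ so that $1/n\le\eps$, and replacing $\eps$ by $c\eps$, we obtain the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
(i) If $\lambda_n\to0$, both conclusions follow from Proposition \ref{prop:below}(a) and the linear invariance of $\Delta(K)$.

Conversely, suppose that $\lambda_n\ge\lambda>0$ along a subsequence. Apply Proposition \ref{prop:sample} to $W=G_n$, with $\eps$ a small universal constant. Since $\bP(|G|\ge\frac12)>0.6$, for every $\theta$ at least half of the points $v\in V$ satisfy $|\theta\cdot v|\ge|\theta|/2$. Let $Q$ equal $0$ with probability $\frac12$, and be uniform on $V$ otherwise. Then
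\begin{equation}\label{eq:Q}
\bP(Q=0)=\tfrac12,\qquad\bP\big(|\theta\cdot Q|\ge|\theta|/2\big)\ge\tfrac14\quad\text{for all }\theta\in\bR^n.
\end{equation}
Let $K_n$ and $Y$ be given by Proposition \ref{prop:realize}. We claim that $\liminf\Delta(K_n)>0$.

If not, then along a further subsequence there are $\theta_n\in\bR^n$ for which $\theta_n\cdot(Q+r_QY)\to G$ in distribution. Since $Y$ is symmetric and independent of $Q$, (\ref{eq:Q}) shows that this variable has absolute value at least $|\theta_n|/2$ with probability at least $\frac18$. So $|\theta_n|$ is bounded. Since $\|\Cov Y\|$ is bounded and $r_Q\to1$ uniformly, it follows that
$$\theta_n\cdot Q+\theta_n\cdot Y\longrightarrow G\quad\text{in distribution.}$$
The two summands are independent and tight, so we may assume that each of them converges. By Cram\'er's decomposition theorem \cite[Section XV.8]{F}, each limit is Gaussian or constant. The limit of $\theta_n\cdot Q$ has an atom at zero, by (\ref{eq:Q}), so it vanishes. The second part of (\ref{eq:Q}) then forces $|\theta_n|\to0$. Hence $\theta_n\cdot Y\to0$ as well, and the sum cannot converge to $G$. This proves the claim.

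(ii) If $\lambda_n$ has a bounded subsequence, apply Proposition \ref{prop:below}(b) along it, to bodies with $\Delta(K_n)\ge\Delta(n,p_n)-1/n$. This shows that $\Delta(n,p_n)$ does not tend to $\frac14$.

Suppose now that $\lambda_n\to\infty$, and fix $s>1$. Let $R$ take two positive values with ratio $s^4$, each with probability $\frac12$, normalized by $\bE R^2=1$. Apply Theorem \ref{thm:universal} to $W=RG_n$, with independent factors. Since $RG$ has a bounded density, we obtain $p_n$-convex bodies $K_n$ with
$$\sup_{\theta\in S^{n-1}}d(\theta\cdot X_{K_n},RG)\longrightarrow0.$$
The distance $d$ is invariant under a common scaling of its arguments. Hence
$$\liminf_{n\to\infty}\Delta(n,p_n)\ge\inf_{\gamma>0}d(\gamma RG,G)=\tfrac12\inf_{\gamma>0}d(\gamma R|G|,|G|).$$
Let $H$ be the distribution function of $|G|$. The distribution function of $\gamma R|G|$ is
$$F(x)=\tfrac12H(x/\alpha)+\tfrac12H\big(x/(\alpha s^4)\big)$$
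for some $\alpha>0$. If $\alpha\ge s^{-2}$, then $H(s)-F(s)\ge H(s)-\frac12-\frac12H(1/s)$. If $\alpha\le s^{-2}$, then $F(1/s)-H(1/s)\ge\frac12H(s)-H(1/s)$. Both lower bounds tend to $\frac12$ as $s\to\infty$. Therefore $\Delta(n,p_n)\to\frac14$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{B} K. Ball, Logarithmically concave functions and sections of convex sets in $\bR^n$. Studia Math. 88 (1988), 69--84.
\bibitem{Ba} F. Barthe, On a reverse form of the Brascamp--Lieb inequality. Invent. Math. 134 (1998), 335--361.
\bibitem{BK} F. Barthe, B. Klartag, Spectral gaps, symmetries and log-concave perturbations. arXiv:1907.01823.
\bibitem{BKL} P. Bizeul, B. Klartag, J. Lehec, Presenting a proof of the Kannan--Lov\'asz--Simonovits conjecture. arXiv:2610.05474.
\bibitem{Bo} S. G. Bobkov, Isoperimetric and analytic inequalities for log-concave probability measures. Ann. Probab. 27 (1999), 1903--1921.
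\bibitem{CFM} D. Cordero-Erausquin, M. Fradelizi, B. Maurey, The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. J. Funct. Anal. 214 (2004), 410--427.
\bibitem{DZ} L. D\"umbgen, P. Del Conte-Zerial, On low-dimensional projections of high-dimensional distributions. IMS Collections 9 (2013), 91--104.
\bibitem{ENT} A. Eskenazis, P. Nayar, T. Tkocz, Gaussian mixtures: entropy and geometric inequalities. Ann. Probab. 46 (2018), 2908--2945.
\bibitem{F} W. Feller, An Introduction to Probability Theory and Its Applications, Vol. II, 2nd ed. Wiley, 1971.
\bibitem{FGP} M. Fradelizi, O. Gu\'edon, A. Pajor, Thin-shell concentration for convex measures. arXiv:1306.6794.
\bibitem{Gr} U. Grupel, Remarks on the central limit theorem for non-convex bodies. arXiv:1311.3464.
\bibitem{GM} O. Gu\'edon, E. Milman, Interpolating thin-shell and sharp large-deviation estimates for isotropic log-concave measures. Geom. Funct. Anal. 21 (2011), 1043--1068.
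\bibitem{KR} S. Karlin, Y. Rinott, Classes of orderings of measures and related correlation inequalities, I. J. Multivariate Anal. 10 (1980), 467--498.
\bibitem{K} B. Klartag, A central limit theorem for convex sets. Invent. Math. 168 (2007), 91--131.
\bibitem{K26} B. Klartag, Revisiting the Bobkov--Chistyakov--G\"otze theorem on approximately Gaussian marginals. arXiv:2610.16740.
\bibitem{KL} B. Klartag, J. Lehec, Thin-shell bounds via parallel coupling. arXiv:2507.15495.
\bibitem{Le} M. Ledoux, Logarithmic Sobolev inequalities for unbounded spin systems revisited. S\'eminaire de Probabilit\'es XXXV, Lecture Notes in Math. 1755 (2001), 167--194.
\bibitem{LT} M. Ledoux, M. Talagrand, Probability in Banach Spaces. Springer, 1991.
\bibitem{Let} B. Letwin, The KLS constant is $O(\log^{1/4}n)$. arXiv:2607.24164.
\bibitem{M} E. Milman, On Gaussian marginals of uniformly convex bodies. arXiv:math/0604595.
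\bibitem{P} G. Paouris, Small ball probability estimates for log-concave measures. Trans. Amer. Math. Soc. 364 (2012), 287--308.
\bibitem{Pi} G. Pisier, Grothendieck's theorem, past and present. Bull. Amer. Math. Soc. 49 (2012), 237--323.
\bibitem{S} T. Simon, Multiplicative strong unimodality for positive stable laws. Proc. Amer. Math. Soc. 139 (2011), 2587--2595.
\bibitem{T} J. A. Tropp, User-friendly tail bounds for sums of random matrices. Found. Comput. Math. 12 (2012), 389--434.
\bibitem{V} R. Vershynin, High-Dimensional Probability. Cambridge University Press, 2018.
\end{thebibliography}

\end{document}
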